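\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\setlength{\parskip}{2mm}
\setlength{\parindent}{0pt}

\title{Competing With All Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online learning against the set of all Bayesian strategies of a parametric model, with adversarial data and the prior chosen in hindsight. For every smooth model with a bounded $d$-dimensional parameter and every Lipschitz decision rule, we prove that the minimax regret is $O(T^{1-\gamma})$, where $\gamma>0$ depends only on $d$. The model may have side information and unbounded memory, and the prior is unrestricted. High-order smoothness is necessary: regret can be linear even when exponentially many (in $d$) derivatives of the log-likelihood are bounded. For models with a $D$-dimensional sufficient statistic, we show that the best possible $\gamma$ is $2^{-\Theta(D)}$.
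\end{abstract}

\section{Introduction}

A Bayesian forecaster has to commit to a prior before seeing the data. It is natural to ask for a method that does as well as this forecaster would have done with the \emph{best} prior, whether or not the model is correct. Under the logarithmic loss there is nothing new to do: a marginal likelihood is an average of likelihoods, so the best prior is a point mass. Under other losses, a Bayesian strategy can beat every fixed parameter by a constant per round, because its posterior keeps moving with the data.

Han, Rakhlin and Sridharan \citep{HRS13}, building on \citep{MF98}, proposed competing with Bayesian procedures indexed by their priors as a leading instance of regret against \emph{strategies}. They treated a two-parameter family of Beta priors for a coin, as well as regularized least squares with a variable shift and penalty. In both cases the strategies are described by finitely many numbers. The set of all priors is of a different nature. A grid that preserves the likelihoods of a $d$-parameter model over $T$ rounds has order $T^d$ points, each with its own prior weight, so the experts bound on this grid is vacuous already for $d=1$.

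Other lines of work address different comparisons. Regret bounds for Bayesian algorithms \citep{KN04} compare one prior with fixed parameters, and the analysis of approximate posteriors \citep{Ohn26} starts from a given prior. Tracking bounds \citep{HW01} need a comparator of sublinear path length, which a posterior need not have. Sequential complexities \citep{RST10,HRS13} apply in principle, but to our knowledge they have not been bounded for this class.

We show that one can compete with all priors in every smooth parametric model. The results are as follows.
\begin{itemize}
\item For every smooth model on $[0,1]^d$ and every Lipschitz decision rule, the minimax regret against all priors is $O(T^{1-\gamma})$ with $\gamma=\gamma(d)>0$ (Theorem~\ref{thm:smooth}). This covers logistic regression with adversarial covariates, ARMA models, and neural networks with smooth activations.
\item The statement fails for some i.i.d.\ models whose log-likelihoods have $2^{\Omega(d)}$ bounded derivatives (Theorem~\ref{thm:derivatives}). In contrast, one derivative is enough to compete with fixed parameters.
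\item With a $D$-dimensional sufficient statistic, the optimal $\gamma$ is $2^{-\Theta(D)}$. The lower bound holds for forecasting one event under the square loss in the multinomial model (Theorem~\ref{thm:expfam}).
\end{itemize}

Behind these results is a fact about Bayes' rule that does not involve losses. Along any data sequence, the posteriors of any prior in a smooth model are tracked by those of a prior with only $T^{1-\Omega(1)}$ atoms. The sparse prior depends on the sequence. This does no harm, since there are few enough sparse priors for the learner to follow all of them.

In Section~\ref{sec:minimax} we introduce a quantity that governs regret against all priors, both from above and from below. We bound it for smooth models in Section~\ref{sec:smooth} and for exponential families in Section~\ref{sec:expfam}. All proofs are in the Appendix.

\section{Minimax Regret and Posterior Sensitivity}
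\label{sec:minimax}

On each round $t\in[T]=\{1,\ldots,T\}$, the learner sees side information $x_t$, makes a possibly randomized decision $f_t$, observes $y_t$, and suffers a loss $\ell(f_t,y_t)\in[0,1]$. Let $\Theta=[0,1]^d$. A \emph{model} assigns to the data $(x_{1:t},y_{1:t})$ a function $g_t:\Theta\to\R$. The main case is the log-likelihood $g_t(\theta)=\log p_\theta(y_t\mid x_{1:t},y_{1:t-1})$, but no normalization is required. Given a prior $\mu$, that is, any Borel probability measure on $\Theta$, the posterior before round $t$ is
\[
\mu_t=\rho_t\,\mu,\qquad \rho_t=\frac{e^{L_t}}{\int e^{L_t}d\mu},\qquad L_t=\sum_{s<t}g_s .
\]
For $B\ge1$, the model is \emph{$(k,B)$-smooth} if, on all data, each $g_t$ is of class $C^k$ and its partial derivatives of orders $1,\ldots,k$ are bounded by $B$.

A \emph{decision rule} maps a posterior $\nu$ to a decision $\pi_t(\nu)$, and may also depend on $(x_{1:t},y_{1:t-1})$. It is \emph{Lipschitz} if, for some $\Lambda$ and all histories, $\nu,\nu'$ and $y$,
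\[
|\ell(\pi_t(\nu),y)-\ell(\pi_t(\nu'),y)|\le \Lambda\, W(\nu,\nu'),
\]
where $W$ is the Wasserstein-1 distance for the norm $\|\cdot\|_\infty$ on $\Theta$. Each prior now defines a strategy in the sense of \citep{HRS13}. We write $\Val_T$ for the minimax expected value of the regret
\[
\sum_{t=1}^T\ell(f_t,y_t)-\inf_{\mu}\sum_{t=1}^T\ell(\pi_t(\mu_t),y_t).
\]
Throughout, $T\ge2$. The positive constants $C,c$ may change from line to line. They depend on dimensions, on smoothness parameters and on $\Lambda$, but never on $T$, the data, or the prior.

\begin{example}[Lipschitz rules]
The posterior mean of a function that is uniformly Lipschitz in $\theta$, scored by a Lipschitz loss, is a Lipschitz rule. This includes predictive probabilities under the absolute and square losses. Some continuity is needed: thresholding the forecasts of logistic regression yields all halfspaces already with point priors, and regret is then linear \citep{BPS09}.
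\end{example}

\begin{example}[The best prior beats the best parameter]
Take letters $a,b,c,d$ with values $+1,-1,+1,-1$, and forecast the next value by its posterior mean under the square loss. Put prior odds $\sqrt2:1$ on the distributions $(.1,.2,.6,.1)$ and $(.2,.1,.1,.6)$. On the sequence $abab\ldots$ the odds alternate between $\sqrt2$ and $1/\sqrt2$, so the forecast always has the correct sign. It beats every constant forecast by $\Omega(T)$.
\end{example}

The following quantity measures how many essentially different posteriors one prior can produce.

\begin{definition}
The \emph{sensitivity} of a prior $\mu$ along a data sequence is
\[
S=\int\max_{t\in[T]}\rho_t\,d\mu\ \in[1,T].
\]
The \emph{posterior sensitivity} $S_T$ of the model is the supremum of $S$ over priors and sequences.
\end{definition}

This is the Shtarkov integral \citep{Sht87} of the family $\{\mu_t\}$, and also its total sensitivity in the sense of Langberg and Schulman \citep{LS10}. Partition $\Theta$ into sets $A_1,\ldots,A_T$ according to the first index that maximizes $\rho_t(\theta)$. Then
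\begin{equation}\label{eq:partition}
S=\sum_{t=1}^T\mu_t(A_t).
\end{equation}
Thus $S/T$ is the best probability of guessing a uniformly random round from one sample of its posterior.

\begin{theorem}\label{thm:sens}
For every $(1,B)$-smooth model and every Lipschitz decision rule,
\[
\frac{\Val_T}{T}\le C\left(\frac{S_T\log T}{T}\right)^{1/(d+4)}.
\]
Conversely, consider the game in which the data $(x_t,y_t)$ of the model are revealed as side information and the learner predicts, under the absolute loss, an extra bit that the posterior ignores. There is a Lipschitz decision rule for which $\Val_T/T\ge c\,(S_T/T)^4$ whenever $S_T>2$.
\end{theorem}

So a model admits regret $T^{1-\Omega(1)}$ in all Lipschitz decision problems built on its posteriors if and only if $S_T\le T^{1-\Omega(1)}$. The upper bound is attained by Exponential Weights over a finite set of sparse priors. Its proof applies the sampling scheme of \citep{LS10} to the prior.

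To bound $S_T$, we pass to a combinatorial notion in which the prior no longer appears.

\begin{definition}
A set $E\subset[T]$ is a \emph{leader set} for $g_1,\ldots,g_T$ if there are points $(\theta_t)_{t\in E}$ in $\Theta$ with
\begin{equation}\label{eq:leader}
(L_t-L_s)(\theta_t)-(L_t-L_s)(\theta_s)\ge1\qquad\text{for all distinct } s,t\in E.
\end{equation}
\end{definition}

For instance, \eqref{eq:leader} holds if, for some fixed penalty, each $\theta_t$ leads the other points by $1/2$ in penalized log-likelihood at time $t$.

\begin{lemma}\label{lem:leader}
If a prior has sensitivity $S$ along a sequence, then that sequence has a leader set of size at least $S/(4e)$.
\end{lemma}

\section{Competing with Smooth Models}
\label{sec:smooth}

\subsection{Sublinear Regret}

Our main result is that smoothness alone makes the posterior sensitivity sublinear.

\begin{theorem}\label{thm:smooth}
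For every $d$ there are an integer $k_d$ and a number $\gamma_d>0$ such that, in every $(k_d,B)$-smooth model on $[0,1]^d$, all leader sets have size at most $CT^{1-\gamma_d}$. Consequently $S_T\le CT^{1-\gamma_d}$ and, for every Lipschitz decision rule,
\[
\Val_T\le C\,T^{1-\gamma_d/(d+5)}.
\]
\end{theorem}

No convexity, identifiability or sufficient statistic is assumed. In the examples below, the data are bounded and the parameter ranges over a box.

\begin{example}[Regression]
Logistic, softmax and probit regression satisfy the assumption. So do the same models, and Gaussian regression, when the linear predictor is replaced by a fixed network with smooth activations. Indeed, the log-likelihood is jointly smooth in the data and the parameter on a compact set.
\end{example}

\begin{example}[Models with memory]
Markov chains of fixed order qualify if their transition probabilities are bounded away from zero. So does the conditional likelihood of a Gaussian ARMA model whose moving-average part is invertible on the whole box. The residual then depends on the full history, through filter coefficients whose derivatives decay geometrically.
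\end{example}

\begin{example}[Priors and learning rates]
Adjoin a coordinate $\eta\in[0,1]$ and use the functions $\eta\,(g_t(\theta)-g_t(0))$. The theorem then gives sublinear regret against Exponential Weights run on a given smooth surrogate loss, simultaneously over all priors and all learning rates in $[0,1]$.
\end{example}

The proof is an induction on $d$. Cut time into blocks and $\Theta$ into small cells. By \eqref{eq:leader}, the leaders of two blocks lie essentially on opposite sides of a level set of a smooth function. Cells visited by both blocks are therefore typically close to a hypersurface, and by induction few leaders fit there. On the other hand, the number of cells is limited, so at some time scale the blocks must share many cells. The hypersurfaces are handled by the Yomdin--Gromov lemma \citep{Yom87,Gro87}. The device of descending in dimension through algebraic hypersurfaces and smooth charts is borrowed from Pila and Wilkie \citep{PW06}, who use it to count rational points.

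\subsection{The Number of Derivatives}

The set of point priors has regret $O(\sqrt{T\log T})$ in any $(1,B)$-smooth model, by discretization. One might therefore suspect that the higher derivatives in Theorem~\ref{thm:smooth} are an artifact of the proof. They are not.

\begin{theorem}\label{thm:derivatives}
Let $1\le k\le(3/2)^{d-1}/36$. For some $B$, there are a $(k,B)$-smooth i.i.d.\ model on $[0,1]^d$ with a countable alphabet and a $\{\pm1\}$-valued statistic $\sigma(y)$ with the following property. If strategies forecast the posterior predictive mean of $\sigma$ and $\ell(f,y)=(f-\sigma(y))^2/4$, then $\Val_T\ge cT$ for all $T$.
\end{theorem}

The construction resembles a clock with many hands of rapidly increasing periods. A sample from the posterior shows the position of every hand, and hence the time. Different hands share a coordinate of $\theta$ by occupying different digits of it, and bounds on high derivatives limit this sharing.

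The exponent $\gamma_d$ produced by our proof is very small: its reciprocal grows like a tower of exponentials of height about $d$. The next section shows that $\gamma_d$ must decay at least exponentially. We do not know whether $\gamma_d=2^{-O(d)}$ is possible for all smooth models.

\section{Competing with Exponential Families}
\label{sec:expfam}

Strategies based on sufficient statistics were singled out for further study in \citep[Section 4.1]{HRS13}. We say that a model has a \emph{$D$-dimensional sufficient statistic} if
\[
g_t(\theta)=\ip{\phi_t}{\psi(\theta)}+c_t,
\]
where $\psi:\Theta\to\R^D$ is fixed, $\phi_t\in\R^D$ and $c_t\in\R$ depend on the data, and $\|\phi_t\|_2,\|\psi(\theta)\|_2\le B$. In an exponential family, the log-partition function is one of the coordinates of $\psi$. For these models we can determine how the exponent decays with the dimension.

\begin{theorem}\label{thm:expfam}
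\textup{(a)} A $(1,B)$-smooth model with a $D$-dimensional sufficient statistic has $S_T\le CT^{1-2^{-17D}}$. Hence $\Val_T\le CT^{1-2^{-17D}/(d+5)}$ for every Lipschitz decision rule.

\textup{(b)} Let $D\ge20$ be divisible by $4$, and consider the i.i.d.\ model $p_\theta(y)\propto e^{4\theta_y}$ on $D$ letters, $\theta\in[0,1]^D$. Let $\sigma$ equal $+1$ on half of the letters and $-1$ on the others. If strategies forecast the posterior predictive mean of $\sigma$ and $\ell(f,y)=(f-\sigma(y))^2/4$, then for all large $T$,
\[
c\,T^{1-3\cdot2^{-D/28}}\le\Val_T\le C\,T^{1-2^{-18D}}.
\]
\end{theorem}

In (b), regret against fixed parameters is $O(\log T)$ for every $D$ \citep{CL06}. The polynomial rate is entirely the price of competing with all priors. Part (a) follows from a packing bound for monotone sets along a path.

\begin{lemma}\label{lem:path}
Let $s\ge1$, and let $w_1,\ldots,w_N,v_1,\ldots,v_N\in\R^D$ satisfy
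\[
\|v_i\|_2\le1,\qquad\sum_{i<N}\|w_{i+1}-w_i\|_2\le sN,\qquad\ip{w_i-w_j}{v_i-v_j}\ge1\quad(i\ne j).
\]
Then $N\le Cs^{F}$ with $F=2^{16D}$, where $C$ depends only on $D$.
\end{lemma}

Our learner maintains $\exp(T^{1-\Omega(1)})$ experts. It remains open whether sublinear regret against all priors can be attained in polynomial time, even for the multinomial model.

\newpage
\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sens}}]
\emph{Upper bound.} Let $\delta=(S_T\log T/T)^{1/(d+4)}$. We may assume $\delta\le1$. Partition $\Theta$ into $J=\lceil1/\delta\rceil^d$ cubes of side at most $\delta$, and put $m=\lceil JS_T/\delta^2\rceil$. Let $\mathcal P$ be the set of priors with $m$ atoms $\xi_j$, not necessarily distinct, and weights proportional to $e^{-w_j}$, where each $\xi_j$ lies in a fixed minimal $\delta/(dBT)$-net of $\Theta$ and $w_j\in\delta\mathbb Z\cap[0,dBT]$. Then $\log|\mathcal P|\le Cm\log T$. We claim that for every data sequence and every prior $\mu$, some $\hat\nu\in\mathcal P$ satisfies
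\begin{equation}\label{eq:sparse}
\sum_{t=1}^TW(\mu_t,\hat\nu_t)\le7\delta T.
\end{equation}

Let $\rho^*=\max_t\rho_t$ and $S=\int\rho^*d\mu$. Draw $\xi_1,\ldots,\xi_m$ independently from $\rho^*\mu/S$, and let $\nu$ put mass $S/(m\rho^*(\xi_j))$ at each $\xi_j$. For a cube $Q$, the integral $\int_Q\rho_t\,d\nu$ is an average of $m$ independent variables in $[0,S]$ with mean $\mu_t(Q)$. Its variance is thus at most $S\mu_t(Q)/m$. Writing $e_t=\sum_Q|\int_Q\rho_t\,d\nu-\mu_t(Q)|$, we get
\[
\E e_t\le\sum_Q\sqrt{S\mu_t(Q)/m}\le\sqrt{JS/m}\le\delta .
\]
Fix a draw with $\sum_te_t\le\delta T$. The posterior $\nu_t$ is the normalization of $\rho_t\nu$, whose total mass is within $e_t$ of $1$. Hence $\sum_Q|\nu_t(Q)-\mu_t(Q)|\le2e_t$, and $W(\mu_t,\nu_t)\le\delta+e_t$.

The functions $L_t$ and $\log\rho^*$ are $dBT$-Lipschitz. In particular, the weights of $\nu$ are proportional to $e^{-w_j}$ for some $w_j\in[0,dBT]$. Round each $w_j$ down to $\delta\mathbb Z$ and move each $\xi_j$ to the net, obtaining $\hat\nu\in\mathcal P$. Every exponent $L_t(\xi_j)-w_j$ changes by at most $2\delta$, so every posterior weight is multiplied by at least $e^{-4\delta}$. Thus $W(\nu_t,\hat\nu_t)\le4\delta+\delta$, which proves \eqref{eq:sparse}.

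The randomized Exponential Weights algorithm over $\mathcal P$ has expected regret at most $\sqrt{(T/2)\log|\mathcal P|}$ against $\mathcal P$ \citep{CL06}. Therefore
\[
\Val_T\le C\sqrt{TS_T\delta^{-d-2}\log T}+7\Lambda\delta T\le C\delta T .
\]

\emph{Lower bound.} Subtracting constants, assume $\max_\theta g_t=0$. The rule $\pi_t(\nu)=\int e^{g_t}d\nu\in[e^{-dB},1]$ is Lipschitz. It is allowed because $g_t$ is now determined by the side information. Fix a data sequence and a prior $\mu$ of sensitivity $S\ge2$. With $A_s$ as in \eqref{eq:partition}, define probability vectors $a_t\in\R^T$ by $a_t(s)=\mu_t(A_s)$. Let $\Delta_s=\max_{t\le T}|a_{t+1}(s)-a_t(s)|$, attained at $t=\tau(s)$.

Put $n=\lceil2T/S\rceil\le T$. Averaging over $n$ consecutive rounds that include $s$ gives $a_s(s)\le\frac1n\sum_{t\le T}a_t(s)+(n-1)\Delta_s$. Summing over $s$ yields $S\le T/n+(n-1)\sum_s\Delta_s$, so
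\[
\sum_s\Delta_s\ge S^2/(4T).
\]

Let the extra bits be $(1+\epsilon_t)/2$, where the $\epsilon_t$ are independent uniform signs. The loss of $f\in[0,1]$ is $(1+\epsilon_t)/2-\epsilon_tf$, so any learner has expected regret $\E\sup_\nu\sum_t\epsilon_t\pi_t(\nu_t)$. Set
\[
\zeta_s=\epsilon_{\tau(s)}\operatorname{sign}\big(a_{\tau(s)+1}(s)-a_{\tau(s)}(s)\big).
\]
For $0<\eta\le1/2$, let $\nu$ be the prior proportional to $(1+\eta\zeta_s)\mu$ on each $A_s$. Then
\[
\pi_t(\nu_t)=\pi_t(\mu_t)\,\frac{1+\eta\ip{\zeta}{a_{t+1}}}{1+\eta\ip{\zeta}{a_t}},
\]
which is within $4\eta^2$ of $\pi_t(\mu_t)(1+\eta\ip{\zeta}{a_{t+1}-a_t})$. Since $\E\epsilon_t\zeta_s=0$ unless $t=\tau(s)$,
\[
\Val_T\ge\eta e^{-dB}\sum_s\Delta_s-4\eta^2T.
\]
The choice $\eta=e^{-dB}S^2/(32T^2)$ gives $\Val_T\ge e^{-2dB}S^4/(256T^3)$. Now let $S\to S_T$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:leader}}]
We use the deletion method. Independently for each $t$, draw $\theta_t\sim\mu_t$ and toss a coin with probability of heads $a=1/(2e)$. Mark $t$ if the coin shows heads and $\theta_t\in A_t$. By \eqref{eq:partition}, the expected number of marked rounds is $aS$.

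Call an ordered pair $(s,t)$ of distinct marked rounds \emph{bad} if $\rho_t(\theta_t)<e\rho_s(\theta_t)$. The probability that $(s,t)$ is bad is
\[
a^2\mu_s(A_s)\,\mu_t\big(A_t\cap\{\rho_t<e\rho_s\}\big)\le ea^2\mu_s(A_s)\,\mu_s(A_t).
\]
The expected number of bad pairs is therefore at most $ea^2S$. Delete one member of each bad pair. For some outcome, at least $aS-ea^2S=S/(4e)$ marked rounds remain. Any two of them satisfy
\[
\log\rho_t(\theta_t)-\log\rho_s(\theta_t)\ge1,\qquad\log\rho_s(\theta_s)-\log\rho_t(\theta_s)\ge1.
\]
When these are added, the normalizing constants cancel and \eqref{eq:leader} follows.
\end{proof}

The next proof uses the following known result.

\begin{lemma}[Yomdin--Gromov; {\citep[\S3.3]{Gro87}}, see also {\citep[\S1.1.1]{BN19}}]\label{lem:YG}
For all $d,k,\Delta$ there is $C$ with the following property. The zero set in $[0,1]^d$ of any nonzero real polynomial of degree at most $\Delta$ is covered by the images of at most $C$ maps $\varphi:[0,1]^{d-1}\to[0,1]^d$ of class $C^k$, whose partial derivatives up to order $k$ are bounded by $C$.
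\end{lemma}

The lemma is often stated for open cubes. Applying that version with $k+1$ and extending by continuity gives the form above. What matters is that $C$ does not depend on the coefficients of the polynomial.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:smooth}}]
Let $N_{d,k}(T)$ be the largest size of a leader set, over all sequences of $T$ functions of class $C^k$ on $[0,1]^d$ whose derivatives of orders $1,\ldots,k$ are bounded by $1$. We begin with a scaling remark. Suppose the derivatives are bounded by $b$, and a set $E$ inside an interval of $n$ rounds satisfies \eqref{eq:leader} with $1/2$ in place of $1$. Replacing each $g_t$ by $\lceil2b\rceil$ copies of $2g_t/\lceil2b\rceil$ shows that
\begin{equation}\label{eq:scaling}
|E|\le N_{d,k}(\lceil2b\rceil n).
\end{equation}
By \eqref{eq:scaling}, Lemma~\ref{lem:leader} and Theorem~\ref{thm:sens}, it suffices to prove $N_{d,k_d}(T)\le CT^{1-\gamma_d}$. For $d=0$ the cube is a point and leader sets have at most one element, so we take $k_0=\gamma_0=1$.

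Let $d\ge1$, assume the bound for $d-1$, and write $\gamma=\gamma_{d-1}\le1$. Define
\[
h=\lceil4(d+1)/\gamma\rceil,\qquad a_0=1,\qquad a_{i+1}=(d+1)a_i+1,\qquad K=a_h,
\]
\[
k=k_d=\max\{k_{d-1},\,1+\lceil2dK/\gamma\rceil\},\qquad\gamma_d=\gamma/(4K).
\]
All constants below depend only on $d$. Since $N_{d,k}$ is nondecreasing, we may assume $T=n^K$ for a large integer $n$. Fix a leader set $E$ with points $\theta_t$. We must show $|E|\le CTn^{-\gamma/4}$.

Partition $\Theta$ into $n^d$ cubic \emph{cells} of side $1/n$, and let $Q(t)$ be the cell of $\theta_t$. For $0\le i\le h$, partition $[T]$ into consecutive \emph{blocks of level $i$}, of length $r_i=n^{a_i}$. A block of level $i+1$ consists of $M_i=nr_i^d$ blocks of level $i$, its \emph{children}. A block $P$ \emph{visits} a cell $Q$ if $Q=Q(t)$ for some $t\in E\cap P$. Write $L_P=L_{\min P}$. For $t\in P$, the first partial derivatives of $L_t-L_P$ are bounded by $|P|$.

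Let $P,P'$ be blocks of the same length $r$, and let $t\in E\cap P$. We say that $P'$ \emph{matches} $t$ if $P'$ visits $Q(t)$ and
\begin{equation}\label{eq:match}
\sup_{Q(t)}\|\nabla(L_P-L_{P'})\|_\infty>Arn,
\end{equation}
where $A$ is a constant fixed in Step 1. Note that $P$ itself does not match $t$.

\emph{Step 1: a block $P'$ matches at most $Crn^{-\gamma/2}$ rounds of $P$.}
We may assume $P'\ne P$ and $E\cap P\neq\emptyset$. Let $G$ be $L_P-L_{P'}$, shifted by a constant so that $\min_{t\in E\cap P}G(\theta_t)=0$. By \eqref{eq:leader}, $G(\theta_t)\ge G(\theta_{t'})-2dr$ for all $t\in E\cap P$ and $t'\in E\cap P'$. Thus $G\ge0$ at the points of $P$, and $G\le2dr$ at the points of $P'$. By continuity, every cell visited by both blocks contains a point $\xi$ with
\begin{equation}\label{eq:small}
|G(\xi)|\le2dr .
\end{equation}

Divide $\Theta$ into at most $Cn^{\gamma/2}$ \emph{boxes} of side $\beta=1/\lceil n^{\gamma/(2d)}\rceil\ge1/n$. Fix a box, and let $q$ be the Taylor polynomial of $G$ of degree $k-1$ at its center. The $k$-th derivatives of $G$ are bounded by $T$. Hence, at all points of $\Theta$ within $1/n$ of the box,
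\begin{equation}\label{eq:taylor}
|G-q|+\|\nabla(G-q)\|_\infty\le CT\beta^{k-1}\le C,
\end{equation}
by the choice of $k$. Let $\tilde q$ be the product of $\prod_j\theta_j(1-\theta_j)$ and those of the polynomials $q,\partial_1q,\ldots,\partial_dq$ that are not identically zero. (Here $\theta_j$ denotes the $j$-th coordinate.) Let $Z$ be the zero set of $\tilde q$ in $\Theta$.

We claim that if $P'$ matches $t$ and $\theta_t$ lies in the box, then $\theta_t$ is within $2/n$ of $Z$. Take $\xi\in Q(t)$ as in \eqref{eq:small}, and consider the cube $U=\xi+[-1/n,1/n]^d\supset Q(t)$. Suppose $\tilde q$ has no zero in $U$. Then each of $q,\partial_1q,\ldots,\partial_dq$ is identically zero or has constant sign on $U$. So along each coordinate there is a direction in which $|q|$ is nonincreasing throughout $U$. It follows that
\[
|q|\le|q(\xi)|\le Cr
\]
on one of the $2^d$ subcubes of $U$ of side $1/n$ with corner $\xi$. Rescale that subcube to unit size. Since all norms on polynomials of degree less than $k$ are equivalent, $\|\nabla q\|_\infty\le Crn$ on all of $U$. By \eqref{eq:taylor}, $\|\nabla G\|_\infty\le C'rn$ on $Q(t)$. We set $A=C'$, and this contradicts \eqref{eq:match}. So $\tilde q$ has a zero within $2/n$ of $\theta_t$. If that zero lies outside $\Theta$, then $\theta_t$ is within $2/n$ of the boundary of $\Theta$, which is contained in $Z$. The claim follows.

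Cover $Z$ by at most $C$ charts $\varphi$ of class $C^{k_{d-1}}$, using Lemma~\ref{lem:YG}. Assign to each matched $t$ with $\theta_t$ in the box a chart $\varphi$ and a point $u_t\in[0,1]^{d-1}$ with $\|\theta_t-\varphi(u_t)\|_\infty\le2/n$. Cut $P$ into at most $Cr/n$ intervals of length at most $n/(8d)$.

Consider the rounds in one interval that are assigned to one chart. For two such rounds $s,t$, the function $L_t-L_s$ is $(n/8)$-Lipschitz. Replacing $\theta_t,\theta_s$ by $\varphi(u_t),\varphi(u_s)$ therefore changes the left side of \eqref{eq:leader} by at most $1/2$. So the points $u_t$ satisfy \eqref{eq:leader} with margin $1/2$ for the functions $g_s\circ\varphi$ on $[0,1]^{d-1}$, whose derivatives of orders $1,\ldots,k_{d-1}$ are bounded by $C$. By \eqref{eq:scaling} and the induction hypothesis, there are at most $Cn^{1-\gamma}$ such rounds. Summing over boxes, charts and intervals gives
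\[
Cn^{\gamma/2}\cdot(r/n)\cdot n^{1-\gamma}=Crn^{-\gamma/2}.
\]

\emph{Step 2: for $t\in E\cap P$, at most $Cr^d$ blocks of length $r$ visit $Q(t)$ without matching $t$.}
From each such block choose a round of $E$ whose point lies in $Q(t)$. If $t',t''$ are two of the chosen rounds, then \eqref{eq:match} fails for both of their blocks, so
\[
\|\nabla(L_{t'}-L_{t''})\|_\infty\le2Arn+2r\quad\text{on }Q(t).
\]
The cell is convex, so \eqref{eq:leader} forces $\|\theta_{t'}-\theta_{t''}\|_\infty\ge c/(rn)$. A cube of side $1/n$ holds at most $Cr^d$ points with this separation.

\emph{Step 3: counting.}
For $t\in E$ and $0\le i<h$, consider the block of level $i+1$ containing $t$, and let $v_i(t)\ge1$ be the number of its children that visit $Q(t)$. Call $t$ \emph{$i$-popular} if $v_i(t)\ge n^{-\gamma/4}M_i$.

Since $Cr_i^d=CM_i/n$ and $n$ is large, Step 2 shows that an $i$-popular round is matched by at least $n^{-\gamma/4}M_i/2$ of these children. By Step 1, the total number of pairs consisting of a round and such a matching child is at most $(T/r_i)\cdot M_i\cdot Cr_in^{-\gamma/2}$. Hence at most $CTn^{-\gamma/4}$ rounds are $i$-popular.

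It remains to count the rounds that are $i$-popular for no $i$. Fix a visited cell $Q$. Start from the block $[T]$ and repeatedly pass to a uniformly random child among those that visit $Q$. If $Q(t)=Q$, this walk reaches the level-$0$ block of $t$ with probability $\prod_i1/v_i(t)$. A level-$0$ block has $n$ rounds and there are $n^d$ cells, so
\[
\sum_{t\in E}\ \prod_{i<h}\frac1{v_i(t)}\le n^{d+1}.
\]
As $\prod_iM_i=T/n$, a round that is never popular contributes at least $n^{h\gamma/4}\cdot n/T\ge n^{d+2}/T$ to this sum. So there are at most $T/n$ such rounds. Altogether, $|E|\le T/n+ChTn^{-\gamma/4}\le CT^{1-\gamma_d}$.
\end{proof}

Both remaining lower bounds use the next two lemmas. The first turns sensitivity into regret under the square loss.

Let $\{\psi_a\}_{a\in\mathcal A}$ be a finite or countable family of continuous functions $[0,1]^p\to[-1,1]$, and let $q$ be a positive probability mass function on $\mathcal A$. The \emph{coin model} is the i.i.d.\ model with parameter $(u,b)\in[0,1]^p\times[-\frac12,\frac12]$ and alphabet $\mathcal A\times\{\pm1\}\times\{0,1\}$, given by
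\begin{align*}
p_{u,b}(a,\sigma,1)&=q(a)\,\frac{1+b\sigma}2\cdot\frac{(1-b\sigma)e^{\psi_a(u)}}8,\\
p_{u,b}(a,\sigma,0)&=q(a)\,\frac{1+b\sigma}2\left(1-\frac{(1-b\sigma)e^{\psi_a(u)}}8\right).
\end{align*}
The mean of $\sigma$ is $b$, and both probabilities lie between $3q(a)/(64e)$ and $3q(a)/4$. Strategies forecast the posterior mean of $b$, and the loss is $(f-\sigma)^2/4$ for $f\in[-1,1]$.

\begin{lemma}\label{lem:coin}
If a prior $\mu$ on $[0,1]^p$ has sensitivity $S$ along a sequence $g_t=\psi_{a_t}$, then $\Val_T\ge3S^2/(16T)$ in the coin model.
\end{lemma}

\begin{proof}
The adversary plays $(a_t,\epsilon_t,1)$ with independent uniform signs $\epsilon_t$. Any learner then has expected loss at least $1/4$ per round.

Let $\eta=S/(2T)\le1/2$. Consider the prior that draws $u\sim\mu$ and sets $b=\eta\epsilon_s$ when $u\in A_s$. This prior depends on the signs, which is permitted since it is chosen in hindsight. On its support, the likelihood of round $t$ is $q(a_t)(1-\eta^2)e^{g_t(u)}/16$. So the posterior of $u$ is $\mu_t$, and the forecast is $f=\eta\sum_s\mu_t(A_s)\epsilon_s$. Hence
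\[
\E(f-\epsilon_t)^2\le1-2\eta\mu_t(A_t)+\eta^2.
\]
Summing over $t$ and using \eqref{eq:partition}, we get $4\Val_T\ge2\eta S-\eta^2T=3S^2/(4T)$.
\end{proof}

The second lemma describes the clock. Fix integers $p,I\ge1$, and put $R_i=R^{(3/2)^i}$ for $i\ge0$, where $R>1$ is large enough that $2\pi\sum_{i\ge1}R_i^{-1/6}\le1$. Let $m_i=1$ for $1\le i\le p$, and $m_{i+p}=m_iR_i$. Let $j(i)\in[p]$ be congruent to $i$ modulo $p$. For $u\in[0,1]^p$, define
\[
H_t(u)=\sum_{i=1}^IR_i^{5/6}\cos\big(2\pi(m_iu_{j(i)}-t/R_i)\big).
\]

\begin{lemma}\label{lem:clock}
Let $n\le R_I/2$. Suppose there are distinct rounds $\tau_1,\ldots,\tau_n\in[T]$ with $L_{\tau_t}=\tilde H_t-\tilde H_1$, where $\sup_u|\tilde H_t(u)-H_t(u)|\le\kappa$. Then some finitely supported prior has sensitivity at least $ce^{-2\kappa}n/R$, for an absolute constant $c$.
\end{lemma}

\begin{proof}
For each $s\in[n]$ there is a point $u^s$ such that $m_iu^s_{j(i)}-s/R_i$ is within $1/R_i$ of an integer for all $i\le I$. Indeed, every interval of length $1/m_i$ contains an interval of length $1/(m_iR_i)=1/m_{i+p}$ on which the $i$-th condition holds, so we can choose nested intervals in each coordinate. By the choice of $R$,
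\[
\Big|H_t(u^s)-\sum_{i\le I}R_i^{5/6}+\Phi(t-s)\Big|\le1,\qquad\text{where}\quad\Phi(z)=\sum_{i=1}^IR_i^{5/6}\big(1-\cos(2\pi z/R_i)\big)\ge0 .
\]
If $R\le|z|\le R_I/2$, pick $i\geq 1$ with $R_{i-1}/2<|z|\le R_i/2$. Using $1-\cos2\pi x\ge8x^2$ for $|x|\le1/2$, and $R_{i-1}/R_i=R_i^{-1/3}$, we obtain $\Phi(z)\ge2R_i^{1/6}\ge|z|^{1/6}$. Hence $\sum_{|z|\le n}e^{-\Phi(z)}\le CR$, where the sum is over integers.

Give the atom $u^s$ a prior weight $w_s\propto e^{\tilde H_1(u^s)}$. Then
\[
S\ge\sum_{t=1}^nw_t\,\rho_{\tau_t}(u^t)=\sum_{t=1}^n\frac{e^{\tilde H_t(u^t)}}{\sum_se^{\tilde H_t(u^s)}}\ge\frac{ne^{-2-2\kappa}}{CR}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:derivatives}}]
Let $p=d-1$ and $\beta=(2/3)^p$, so that $3\beta k\le1/12$. The frequencies satisfy $m_i\le R_i^{\beta+\beta^2+\cdots}\le R_i^{3\beta}$. For each pair $(I,t)$, let $\psi_{I,t}=H_{t+1}-H_t$, formed with $I$ terms. This function and its partial derivatives up to order $k$ are bounded by
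\[
\sum_{i\ge1}R_i^{5/6}\,\frac{2\pi}{R_i}\,(2\pi m_i)^k\le(2\pi)^{k+1}\sum_{i\ge1}R_i^{-1/12}.
\]
Fix $R$, depending only on $k$, so that this is at most $1$.

Consider the coin model of the countable family $\{\psi_{I,t}\}$, with $b$ shifted to $[0,1]$. The ratios $p_{u,b}(a,\cdot,\cdot)/q(a)$ are bounded away from zero and have uniformly bounded derivatives up to order $k$. So the model is $(k,B)$-smooth for some $B$.

Given $T$, choose $I$ with $R_I\ge2T$ and take $g_t=\psi_{I,t}$. Lemma~\ref{lem:clock}, with $n=T$, $\tau_t=t$ and $\kappa=0$, gives a prior of sensitivity at least $cT/R$. Lemma~\ref{lem:coin} then gives $\Val_T\ge cT$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:path}}]
Call a system satisfying the hypotheses an \emph{$s$-configuration}. Suppose that in dimension $m$ every $s$-configuration has $N\le C_0s^F$, where $F,C_0\ge1$. We show that in dimension $D=2m+1$ the same holds with exponent $4(D+1)^3F^2$ and another constant. Fix an $s$-configuration in $\R^D$, and put
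\[
n=\lfloor C_0(8s)^F\rfloor+1,\qquad r=4sn\le Cs^{F+1}.
\]
We may assume $N\ge n$. Form $\lfloor N/n\rfloor\ge N/(2n)$ disjoint groups of $n$ consecutive indices. The path $(w_i)$ has length greater than $r$ within at most $N/(4n)$ of them. Call the other groups \emph{short}; there are at least $N/(4n)$ of these.

\emph{Each short group spans more than $m$ dimensions.} Suppose the vectors $v_i$ of a short group were all within $1/(4r)$ of an $m$-dimensional affine subspace. Let $\Pi$ be the orthogonal projection onto its direction space. For $i\ne j$ in the group,
\[
\ip{\Pi(w_i-w_j)}{\Pi(v_i-v_j)}\ge1-r\cdot\frac{2}{4r}=\frac12.
\]
Then $(2\Pi w_i,\Pi v_i)$ would be an $8s$-configuration of size $n$ in dimension $m$, contrary to the choice of $n$.

So in each short group $P$ we can greedily select pairs $(w^P_a,v^P_a)$, $a=0,\ldots,m+1$, such that each $v^P_a$ with $a\ge1$ is farther than $1/(4r)$ from the affine hull of its predecessors. Let $V_P$ be the matrix with columns $v^P_a-v^P_0$, $1\le a\le m+1$. The product of its singular values is at least $(4r)^{-(m+1)}$, and each is at most $2\sqrt{m+1}$. Its least singular value is therefore at least $\omega=cr^{-(m+1)}$, where we take $c\le 1$.

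\emph{Many groups look alike.} Let $\eta=c_1\omega/r$, with $c_1$ a sufficiently small constant. Partition the unit ball into $C\eta^{-D}$ sets of diameter at most $\eta$. By the pigeonhole principle, there is a family $\mathcal G$ of short groups with
\[
|\mathcal G|\ge c\,\eta^{D(m+2)}N/n,\qquad\|v^P_a-v^{P'}_a\|_2\le\eta\quad\text{for all }P,P'\in\mathcal G\text{ and all }a .
\]
Fix $P_0\in\mathcal G$. Let $U$ be the column space of $V_{P_0}$, and let $\bar v$ be the barycenter of the vectors $v^{P_0}_a$. Then $\dim U^\perp=m$.

For $P\in\mathcal G$, the map $\Pi_UV_P:\R^{m+1}\to U$ has least singular value at least $\omega/2$, and the barycenter of the $v^P_a$ is within $\eta$ of $\bar v$. So there are weights $\lambda^P_a$, summing to $1$ and within $C\eta/\omega$ of $1/(m+2)$, such that
\[
v^P=\sum_a\lambda^P_av^P_a\qquad\text{satisfies}\qquad\Pi_Uv^P=\Pi_U\bar v .
\]
For small $c_1$ the weights are nonnegative, so $\|v^P\|_2\le1$. Put $w^P=w^P_0$.

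\emph{These groups form a configuration in $U^\perp$.} For distinct $P,P'\in\mathcal G$, couple $a\sim\lambda^P$ and $b\sim\lambda^{P'}$ so that $a\ne b$ with probability at most $C\eta/\omega$. Then $\E\|v^P_a-v^{P'}_b\|_2\le C\eta/\omega$. Both groups are short, so
\[
1\le\E\ip{w^P_a-w^{P'}_b}{v^P_a-v^{P'}_b}\le\ip{w^P-w^{P'}}{v^P-v^{P'}}+2r\cdot C\eta/\omega .
\]
The last term is at most $1/2$ for small $c_1$, and $v^P-v^{P'}\in U^\perp$. Hence the pairs $(2\Pi_{U^\perp}w^P,\Pi_{U^\perp}v^P)$, taken in their original order, form an $s'$-configuration in dimension $m$, where
\[
s'=\frac{2sN}{|\mathcal G|}\le Csn\,\eta^{-D(m+2)}\le Cr^{1+D(m+2)^2}\le Cr^{(D+1)^3}.
\]
Therefore $N\le s'|\mathcal G|\le C_0(s')^{F+1}\le Cs^{(D+1)^3(F+1)^2}\le Cs^{4(D+1)^3F^2}$, as claimed.

In dimension $0$ we have $N\le1$, so we can start from $F=1$. In dimension $2^j-1$ we obtain the exponent $2^{f_j}$, where $f_0=0$ and $f_j=2f_{j-1}+3j+2$. Thus
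\[
f_j\le2^j\sum_{i\ge1}(3i+2)2^{-i}=8\cdot2^j.
\]
Finally, any $\R^D$ with $D\ge1$ embeds in dimension $2^j-1$ for some $j$ with $2^j\le2D$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:expfam}}]
(a) Given a leader set $E$ of size $N$, put $w_t=B\sum_{i<t}\phi_i$ and $v_t=\psi(\theta_t)/B$ for $t\in E$. By \eqref{eq:leader}, these vectors satisfy the hypotheses of Lemma~\ref{lem:path} with $s=B^2T/N\ge1$. Hence $N\le C(T/N)^F$, that is, $N\le CT^{1-1/(F+1)}$. Since $F+1\le2^{17D}$, Lemma~\ref{lem:leader} and Theorem~\ref{thm:sens} give the result.

(b) For the upper bound, let $\psi(\theta)$ be the vector of log-probabilities and $\phi_t$ the indicator vector of $y_t$. Apply (a) with $d=D$, and note that $D+5\le2^D$.

For the lower bound, let $p=\lfloor(D-4)/16\rfloor\ge1$ and $\beta=(2/3)^p$. Consider the $4p+1$ functions
\[
0,\qquad\pm\cos2\pi u_i,\qquad\pm\sin2\pi u_i\qquad(i\in[p]),
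\]
and repeat the zero function to obtain a family of size $D/4$. With $q$ uniform, the coin model of this family has $D$ letters, half of which have $\sigma=1$. In each of its distributions, any two probabilities have ratio at most $16e<e^4$. So each of these distributions equals some $p_\theta$, and it suffices to prove the lower bound for the coin model.

Take the clock with $I=p$, $n=\lfloor T/(2p)\rfloor$ and $R=(2n)^\beta$. Then $R_I=2n$, and $R$ is large enough when $T$ is large. All frequencies $m_i$ equal $1$, so $H_t$ is a linear combination of the $2p$ functions $\cos2\pi u_i$ and $\sin2\pi u_i$. From $t$ to $t+1$, each coefficient changes by at most $2\pi R_i^{-1/6}\le1$.

Round the coefficients down to integers to obtain $\tilde H_t$. Then $|\tilde H_t-H_t|\le2p$, and $\tilde H_{t+1}-\tilde H_t$ is a sum of exactly $2p$ members of the family. Concatenating these sums and padding with zeros gives a sequence $g_1,\ldots,g_T$ with $L_{2p(t-1)+1}=\tilde H_t-\tilde H_1$ for $t\le n$. Lemma~\ref{lem:clock} gives a prior of sensitivity at least $cT^{1-\beta}$, and Lemma~\ref{lem:coin} gives $\Val_T\ge cT^{1-2\beta}$. Since $p\ge D/16-1$, we have $2\beta\le3(2/3)^{D/16}\le3\cdot2^{-D/28}$.
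\end{proof}

\end{document}
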